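# Dimension-free Minimax Simulation Effort for Strongly Convex Multi-period Optimization with Streaming Input Data

Claude

*Autonomous unpublished manuscript*

In multi-period simulation optimization, an input parameter is re-estimated as data arrive and a decision is due in every period. He, Shanbhag, and Song gave schemes whose expected sub-optimality after $N$ observations has the same order, $1/N$, as a benchmark that solves each estimated problem exactly. We determine how much simulation is needed to come asymptotically within a factor $1+\epsilon$ of the benchmark's worst-case bound. We treat smooth strongly convex problems with an interior optimum, Lipschitz dependence on the parameter, bounded fourth moments, independent replications, and deterministic batch sizes. Guarantees must hold uniformly in the input dimension.

For unbiased gradients and simulation schedules fixed in advance, we find the exact minimax trade-off over problems of all dimensions. When each batch is a vanishing fraction of the data, the normalized cost per observation is asymptotic to $16/(9\epsilon^2)$, against $\Theta(1/\epsilon)$ for geometrically growing batches. These asymptotics also hold for adaptive schedules. A tapered iterate average attains the trade-off without knowing the strong convexity constant. Asking only for batch-weighted cumulative regret saves fixed schedules at most a factor of four. With function values in a fixed decision dimension, the two batch regimes cost $\Theta(\epsilon^{-3}N^{3/2})$ and $\Theta(\epsilon^{-2}N^{3/2})$ in total.

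Additional Key Words and Phrases: multi-period simulation optimization, input model risk, minimax lower bound, iterate averaging

## 1 INTRODUCTION

This paper studies the cost of keeping a decision up to date while a simulator's input model is being learned. The simulation optimization (SO) problem is

$$\min_{x\in\mathcal X} f(x,\theta),\qquad f(x,\theta)=\mathbb E_\omega[F(x,\theta,\omega)]. \tag{Opt($\theta$)}$$

The real system runs at an unknown $\theta^*$. In period $k$, an estimate $\theta_k$ based on $N_k$ observations is available and a decision $x_k$ must be implemented.

He, Shanbhag, and Song [10] compare $x_k$ with the exact solution $x_k^*$ of Opt($\theta_k$). Their Eq. (5) asks that the two have approximately equal expected sub-optimality in each period. Their stochastic approximation (SA) schemes achieve this up to a constant factor. Since sub-optimality is of order $1/N_k$, losing a factor of two is equivalent to discarding half of the data. We ask how much simulation brings the factor down to $1+\epsilon$. The answer is much larger than a single-period calculation suggests.

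- Suppose equal batches arrive daily and one gradient replication is as noisy as one observation ($\nu=\sigma$ in Section 3). A planner accepts a guarantee 10% worse than the benchmark's. Adding input and simulation variances suggests ten replications per observation. For a preset schedule to deliver this guarantee on every sufficiently late day, over our whole problem class, about 190 are necessary and sufficient.

The reason is that simulation output loses value as it ages. In a high-dimensional input space, no algorithm can run the simulator appreciably closer to $\theta^*$ than its current estimate. An accurate decision must therefore rest on recent replications, and these have to be renewed continually.

### 1.1 Literature review

The closest work is [10], which builds on [12]. Its schemes **ReSA** and **WaSA** have bounds at least twice the benchmark's worst-case bound. With unbiased gradients, **ReSA** uses $\sum_{k\le K}N_k$ replications. **WaSA** uses $O(N_K)$ when its exponent $\lambda$ is tuned to the horizon $K$. For unknown strong convexity constant, **r-ReSA** uses $\sum_{k\le K}N_k^2$.

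In ranking and selection, Wu and Zhou [18, Theorem 3.1] compute the limiting variance of a moving average of outputs generated under successive estimates. Optimizing their window already gives a cost of order $\epsilon^{-2}$ for that estimator, but does not rule out better procedures. Lam, Zhang, and Zhang [13] find minimax weights within a class of weighted biased estimators.

For drifting objectives, minimax rates are known up to constant or conditioning factors [4, 5]. The hard paths in [5] are tent-shaped, like ours. There the learner observes the current environment, whereas a simulator can be run at any parameter. For a fixed objective, lower bounds with noisy function values appear in [1, 7, 16], and the exponent $3/2$ of $N$ below reflects the classical rate [1, 16].

Several of our tools are borrowed. The upper bound uses iterate averaging [15] and a fourth-moment recursion as in [3]. Truncated weights and formulas like (2) come from minimax estimation of linear functionals [6]. The lower bounds use the van Trees argument [9] and Pinsker's observation that linear estimators become minimax in high dimension [14]. The input model in Section 6 uses a missing-mass mechanism as in [11].

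**Gaps.** To our knowledge, this literature contains (i) no lower bound on the cost of approaching the benchmark that covers algorithms free to choose their simulation inputs; (ii) no exact minimax trade-off between cumulative effort and per-period accuracy; and (iii) no account of how that trade-off depends on the batch sizes.

### 1.2 Contributions

Under the assumptions of Section 3, we prove the following.

(i) For unbiased gradients and schedules fixed in advance, we identify the exact minimax trade-off. The lower bound is realized on a single problem with Gaussian data and a maximum likelihood estimator.

(ii) Tapered-average SA (**TaSA**) attains this trade-off. It needs neither the horizon nor the strong convexity constant. Adaptive schedules cannot improve the leading term as $\epsilon\to0$.

(iii) For function values in a fixed decision dimension, we find the optimal order in $\epsilon$.

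(iv) For gradient algorithms with fixed schedules, passing to batch-weighted cumulative regret reduces the required effort by at most a factor of four.

Section 2 gives the model and the algorithm, and Section 3 the assumptions and a summary. Sections 4–6 treat gradients, function values, and cumulative regret. Section 7 concludes. Proofs are in the Supplementary Material (SM) after the references.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $u_+=\max\{u,0\}$. Derivatives of $f$ are taken in $x$.

## 2 PROBLEM AND ALGORITHM DESCRIPTION

### 2.1 Problem statement

Let $\mathcal X\subset\mathbb R^d$ and $\Theta\subset\mathbb R^m$. The data are i.i.d. from a known family with parameter $\theta^*\in\Theta$. Period $k$ brings a deterministic number $n_k\ge1$ of observations, and $N_k=n_1+\dots+n_k$. We assume

$$N_{k+1}/N_k\to b\in[1,\infty].$$

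Constant or polynomially growing batches, as in [10], give $b=1$.

An *algorithm* knows $\mathcal X$, $\Theta$, the data family, $\{N_k\}$, and the constants in Section 3. It does not know $f$ or $\theta^*$. In each period it reads the raw data, calls the simulator at pairs $(x,\theta)$ chosen adaptively, and returns $x_k\in\mathcal X$. It may randomize and may retain all past outputs. Every call uses fresh random numbers, independent of the data.

Let $M_k$ be the number of calls in period $k$, and let $B_k=M_1+\dots+M_k$. Bounds on $B_k$ must hold for every possible history. An algorithm is *scheduled* if $\{M_k\}$ is fixed before any data or outputs are seen. Given $\{N_k\}$, all schemes in [10] are scheduled.

With $x^*$ the solution of Opt($\theta^*$), define

$$R_k=\mathbb E[f(x_k,\theta^*)-f(x^*,\theta^*)].$$

Let $R_k^*$ be the same quantity for $x_k^*$.

### 2.2 Algorithm definition

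**TaSA** runs one SA recursion through all periods and discounts each iterate according to how much data it was based on. Below, $G$ is a gradient estimator, $\Pi_{\mathcal X}$ is Euclidean projection, and $\ell(j)$ is the period containing step $j$.

**Algorithm 1 (TaSA).** Tapered-average multi-period SA

> Given $y_1\in\mathcal X$, $\gamma_0>0$, $c>0$, $\delta>1$; set $N_0:=0$, $k:=1$.
>
> [1] Compute $\theta_k$.
>
> [2] For $\lfloor cN_{k-1}\rfloor<j\le\lfloor cN_k\rfloor$, set $y_{j+1}:=\Pi_{\mathcal X}[y_j-\gamma_jG(y_j,\theta_k,\omega_j)]$, where $\gamma_j=\gamma_0j^{-3/4}$.
>
> [3] Return $x_k:=\sum_{j\le cN_k}w_jy_j$, where $w_j\propto\big(\delta-\sqrt{N_k/N_{\ell(j)}}\big)_+$ and $\sum_jw_j=1$. If all weights vanish, return the latest iterate.
>
> [4] Set $k:=k+1$ and go to [1].

## 3 OVERVIEW OF MAIN RESULTS

Fix positive constants $\mu,L,U,\nu$ and put $\sigma=L\sqrt U$. Also fix $\Lambda\ge\max\{2+2\sigma/\mu,\ 4\mu+3\sigma,\ 3U^2,\ 3\nu^4\}$. Let $\mathcal X^+$ be the set of points within distance $1/\Lambda$ of $\mathcal X$. Calls may be made anywhere in $\mathcal X^+\times\Theta$.

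**Assumption 1.** *The set $\mathcal X$ is convex and compact, has diameter at most $\Lambda$, and contains the ball of radius $1/\Lambda$ about $x^*$. The set $\Theta$ is compact. On $\mathcal X^+$, each $f(\cdot,\theta)$ is $\mu$-strongly convex, its gradient and Hessian have norm at most $\Lambda$, and its Hessian is $\Lambda$-Lipschitz.*

**Assumption 2.** *For each $x$, the map $\theta\mapsto\nabla f(x,\theta)$ is $L$-Lipschitz.*

**Assumption 3.** *The estimates $\theta_k\in\Theta$ satisfy $\mathbb E\|\theta_k-\theta^*\|^2\le U/N_k$ and $\mathbb E\|\theta_k-\theta^*\|^4\le\Lambda/N_k^2$.*

**Assumption 4.** *The noise in each call has mean zero, second moment at most $\nu^2$, and fourth moment at most $\Lambda$.*

Let $\mathcal P_{\rm grad}$ be the class of such problems, over all $d$ and $m$, in which a call returns $\nabla f(x,\theta)$ plus noise. Let $\mathcal P_{\rm val}(d)$ be the class, with $d$ fixed and $m$ arbitrary, in which it returns $f(x,\theta)$ plus noise.

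The main additions to the assumptions of [10] are the fourth moments and, in the gradient case, the Lipschitz Hessian. Our upper bounds use them. The lower bounds hold a fortiori without them.

**Lemma 3.1 (Benchmark).** *Under Assumptions 1–3, $R_k^*\le\sigma^2/(2\mu N_k)$. The constant cannot be reduced.*

We therefore normalize by setting

$$Q_k=2\mu N_kR_k/\sigma^2 .$$

An algorithm *attains level $q$* on a class $\mathcal P$ if $\limsup_k\sup_{\mathcal P}Q_k\le q$. A gradient algorithm has *intensity $\rho$* if, in every dimension,

$$B_k\le cN_k\ \text{ for all }k,\qquad c=\rho\nu^2/\sigma^2. \tag{1}$$

The batch sizes enter through a random variable $\tau$. It is uniform on $(0,1)$ if $b=1$. If $1<b<\infty$, it equals $b^{-i}$ with probability $(1-1/b)b^{-i}$ for $i\ge0$. If $b=\infty$, it equals $1$. Define

$$H(\delta)=\mathbb E(\delta-\tau^{-1/2})_+^2,\qquad q(\rho)=\max_{\delta\ge1}\frac{\delta^2}{1+\rho H(\delta)}. \tag{2}$$

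**Lemma 3.2 (The trade-off curve).** *The maximizer $\delta_\rho$ in (2) is unique and exceeds $1$. The function $q$ decreases continuously and strictly from $\infty$ to $1$. Let $\rho_\epsilon$ solve $q(\rho_\epsilon)=1+\epsilon$.*

*(i) If $b=1$, the curve is parametrized by $\delta=\delta_\rho>1$ as*

$$\rho=\frac1{2(\delta-1-\ln\delta)},\qquad q=\frac{2\delta^2(\delta-1-\ln\delta)}{(\delta-1)^2}.$$

*Moreover $H(\delta)\le\frac23(\delta-1)^3$, and $\rho_\epsilon\sim16/(9\epsilon^2)$ as $\epsilon\to0$.*

*(ii) If $b>1$ and $\epsilon\le\sqrt b-1$, then $\rho_\epsilon=1/((1-1/b)\epsilon)$.*

When $b=\infty$, the latest batch dominates the data and $q=1+1/\rho$. This is the familiar sum of input and simulation variances. The numbers in Section 1 are $\rho_{0.1}=10$ for $b=\infty$ and $\rho_{0.1}\approx190$ for $b=1$.

**Table 1.** Least cumulative effort for level $1+\epsilon$, as $\epsilon\to0$.

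| Output and criterion | $b=1$ | $b>1$ | Lower bound covers |
|---|---|---|---|
| Gradients, each period | $\sim\frac{16}{9\epsilon^2}\frac{\nu^2}{\sigma^2}N_K$ | $\sim\frac{1}{(1-1/b)\epsilon}\frac{\nu^2}{\sigma^2}N_K$ | all algorithms |
| Values, each period, fixed $d$ | $\Theta(\epsilon^{-3})N_K^{3/2}$ | $\Theta(\epsilon^{-2})N_K^{3/2}$ | all algorithms |
| Gradients, cumulative regret | $\Theta(\epsilon^{-2})N_K$ | $\Theta(\epsilon^{-1})N_K$ | scheduled algorithms |

## 4 MINIMAX EFFORT WITH UNBIASED GRADIENT ESTIMATOR

### 4.1 Rate analysis

**Definition 4.1.** For intensity $\rho$, run **TaSA** with $c=\rho\nu^2/\sigma^2$, $\delta=\delta_\rho$, and any $\gamma_0>0$.

**Theorem 4.2 (TaSA with unbiased $G$).** *The following hold on $\mathcal P_{\rm grad}$.*

*(i) With the parameters of Definition 4.1, TaSA has intensity $\rho$ and attains level $q(\rho)$.*

*(ii) With arbitrary $c>0$, $\delta>1$, and $\gamma_0>0$, it satisfies $R_k=O(1/N_k)$ and $B_k\le cN_k$.*

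Part (ii) needs no problem constants, and part (i) needs only $\nu/\sigma$ and $b$. On this class, the extra effort that **r-ReSA** spends for not knowing $\mu$ is therefore avoidable.

### 4.2 Lower bounds

An algorithm could concentrate its effort just before one chosen period. The next lemma shows that it cannot do so for all periods. For a sequence $u$, write

$$\operatorname{Avg}_K(u)=\frac{\sum_{k\le K}(n_k/N_k)u_k}{\sum_{k\le K}n_k/N_k}.$$

**Lemma 4.3 (Recent effort).** *Let $\delta>1$, and let real numbers $M_\ell\ge0$ satisfy $\sum_{\ell\le k}M_\ell\le cN_k$ for all $k$. Put*

$$s_k=\sum_{\ell\le k}M_\ell\big(\delta N_k^{-1/2}-N_\ell^{-1/2}\big)_+^2 .$$

*Then $\operatorname{Avg}_K(s)\le cH(\delta)+o(1)$, uniformly over such $\{M_\ell\}$. In particular, $\liminf_ks_k\le cH(\delta)$.*

The hard problems change the gradient only within distance $\delta\sqrt{U/N_k}$ of $\theta^*$, for a sparse sequence of periods $k$. In high dimension, a call in period $\ell$ cannot get appreciably closer to $\theta^*$ than $\sqrt{U/N_\ell}$, even with the help of earlier outputs. Hence $s_k$ bounds the information available about the change.

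**Theorem 4.4 (Exact lower bound).** *For every scheduled algorithm of intensity $\rho$ and every $\eta>0$, there is a single problem in $\mathcal P_{\rm grad}$ on which*

$$\limsup_{k\to\infty}Q_k\ge q(\rho)-\eta .$$

*This problem is quadratic in $x$, its noise and data are Gaussian, and $\theta_k$ is the maximum likelihood estimator. Its dimensions depend only on $\rho$, $\eta$, and $b$.*

Since $q(\rho)>1$, no scheduled algorithm of finite intensity achieves $R_k-R_k^*=o(1/N_k)$ on every problem. For adaptive schedules we prove a weaker bound with the same leading term.

**Theorem 4.5 (Adaptive schedules).** *If any algorithm of intensity $\rho$ attains level $q$ on $\mathcal P_{\rm grad}$, or just on its members with $d=1$, then $q\ge\sup_{\delta>1}\delta^2e^{-\rho H(\delta)}$.*

**Corollary 4.6 (Effort comparison).** *On $\mathcal P_{\rm grad}$, the least intensity with which a scheduled algorithm attains level $1+\epsilon$ is exactly $\rho_\epsilon$. Over all algorithms, the infimum is $(1-o(1))\rho_\epsilon$ as $\epsilon\to0$.*

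## 5 MINIMAX EFFORT WITH FUNCTION VALUES

### 5.1 Simultaneous perturbation gradient estimator

We use Spall's simultaneous perturbation (SP) estimator [17], averaging replications as in [10]. For $0<\epsilon\le1$, let

$$\lambda_k^2=\frac{\epsilon\min\{1,\sigma\}}{d^2\Lambda^2\sqrt{N_k}}.$$

At a step in period $k$, draw $\Delta$ uniformly from $\{\pm1\}^d$. Let $\bar F^\pm$ be averages of $\lceil\lambda_k^{-2}\rceil$ calls at $(y_j\pm\lambda_k\Delta,\theta_k)$. Set $G=\Delta(\bar F^+-\bar F^-)/(2\lambda_k)$.

### 5.2 Rate analysis

**Theorem 5.1 (Function values).** *Let $0<\epsilon\le1$. Put $\alpha=3$ if $b=1$ and $\alpha=2$ if $b>1$.*

*(i) With suitable $c$ and $\delta$, TaSA with the SP estimator attains level $1+\epsilon$ on $\mathcal P_{\rm val}(d)$ using $B_k\le C\epsilon^{-\alpha}N_k^{3/2}$ calls. The constant $C$ depends only on $d,\Lambda,\sigma,b$.*

*(ii) If any algorithm with $B_k\le c'N_k^{3/2}$ attains level $1+\epsilon$ on $\mathcal P_{\rm val}(d)$, then $c'\ge\nu^2/(\pi^2\sigma^3\epsilon^{\alpha})$.*

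One might expect a gradient bias of order $\sqrt{\epsilon/N_k}$ to be harmless. However, the bias can align with the input error, so the estimator above reduces it to order $\epsilon/\sqrt{N_k}$. Part (ii) shows that the resulting cost is unavoidable.

## 6 CUMULATIVE REGRET

Theorem 4.4 produces bad periods along a sparse subsequence. This leaves open whether cumulative regret is much cheaper to control. Observe that

$$\operatorname{Avg}_K(Q)=\frac{\sum_{k\le K}n_kR_k}{\sum_{k\le K}n_k\sigma^2/(2\mu N_k)} .$$

For equal batches, this is the cumulative regret in Eq. (4) of [10], divided by the benchmark's bound.

**Theorem 6.1 (Cumulative regret).** *Every scheduled algorithm of intensity $\rho$ satisfies*

$$\liminf_{K\to\infty}\ \sup_{\mathcal P_{\rm grad}}\operatorname{Avg}_K(Q)\ge q(4\rho).$$

*For TaSA as in Definition 4.1, the corresponding limit superior is at most $q(\rho)$.*

The intensity a scheduled algorithm needs for cumulative level $1+\epsilon$ thus lies between $\rho_\epsilon/4$ and $\rho_\epsilon$. Unlike Theorem 4.4, this lower bound uses a non-regular input family, and its dimensions depend on $K$.

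## 7 CONCLUDING REMARKS AND FUTURE WORK

On our class, the constant in the gradient guarantees of [10] can be lowered to $q(\rho)$ times the benchmark's with linear effort, and no scheduled algorithm does better. Frequent decisions raise the cost of level $1+\epsilon$ by a factor of order $1/\epsilon$, both for gradients and for function values.

The lower bounds rely on a large input dimension, on dependence on $\theta$ that is only Lipschitz, and on independent replications. We make no claim for fixed $m$, smoother dependence on $\theta$, or common random numbers (see [8]). The exact curve for adaptive schedules remains open, as do the exact constants in Theorems 5.1 and 6.1.

## SUPPLEMENTARY MATERIAL

Throughout, let

$$A(\delta)=\mathbb E(\delta-\tau^{-1/2})_+,\qquad D(\delta)=\mathbb E\big[\tau^{-1/2}(\delta-\tau^{-1/2})_+\big]=\delta A(\delta)-H(\delta).$$

In all examples, $\mathcal X$ is the centered ball of radius $1+\sigma/\mu$. The noise is $\mathcal N(0,\nu^2I/d)$ for gradients and $\mathcal N(0,\nu^2)$ for values.

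The *Gaussian input model* has $\Theta$ equal to the unit ball of $\mathbb R^m$ and data $Z_i\sim\mathcal N(\theta^*,UI/m)$. Its maximum likelihood estimator is the sample mean projected onto $\Theta$, which satisfies Assumption 3. The lower limit on $\Lambda$ accommodates the diameters, derivatives, and moments in all examples.

### S.1 Proofs of the lemmas

**Proof of Lemma 3.1.** Optimality of $x_k^*$ gives $\langle\nabla f(x_k^*,\theta_k),x^*-x_k^*\rangle\ge0$. With $r=\|x_k^*-x^*\|$, strong convexity and Assumption 2 then give

$$f(x_k^*,\theta^*)-f(x^*,\theta^*)\le L\|\theta_k-\theta^*\|r-\tfrac\mu2r^2\le\tfrac{L^2}{2\mu}\|\theta_k-\theta^*\|^2 .$$

Take expectations. For sharpness, let $f=\mu x^2/2-Lx\theta$, $\Theta=[-\sqrt U,\sqrt U]$, and $\theta^*=0$. Let $\theta_k$ be the projected mean of $\mathcal N(\theta^*,U)$ data. Then $R_k^*=L^2\mathbb E\theta_k^2/(2\mu)\sim\sigma^2/(2\mu N_k)$. ∎

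**Proof of Lemma 3.2.** Since $H'=2A$, the derivative of the ratio in (2) has the sign of $1-\rho D(\delta)$. On $[1,\infty)$, $D$ increases continuously and strictly from $0$ to $\infty$. So the maximizer is unique and continuous in $\rho$, and at $\delta=\delta_\rho$,

$$\rho D=1,\qquad 1+\rho H=\rho\delta A,\qquad q(\rho)=\frac{\delta}{\rho A}=\frac{D^2+H/\rho}{A^2}. \tag{3}$$

Strict monotonicity follows from $H(\delta_\rho)>0$. As $\rho\to\infty$, $1<q\le\delta_\rho^2\to1$. As $\rho\to0$, (2) gives $q\to\infty$.

For $b=1$, integration gives $A=(\delta-1)^2/\delta$ and $D=2(\delta-1-\ln\delta)$. This yields the parametrization and $H'\le2(\delta-1)^2$. As $\delta\downarrow1$, we have $\rho\sim(\delta-1)^{-2}$ and $q-1\sim\frac43(\delta-1)$.

For $b>1$ and $\delta\le\sqrt b$, we have $A=D=(1-1/b)(\delta-1)$. Then (3) gives $q=\delta$, and (ii) follows. ∎

**Proof of Lemma 4.3.** If $\varphi$ is Lipschitz on $[0,1]$ and vanishes near $0$, then

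$$\lim_{k\to\infty}\sum_{\ell\le k}\frac{n_\ell}{N_k}\varphi\Big(\frac{N_\ell}{N_k}\Big)=\lim_{\ell\to\infty}\sum_{k\ge\ell}\frac{n_kN_\ell}{N_k^2}\varphi\Big(\frac{N_\ell}{N_k}\Big)=\mathbb E\varphi(\tau). \tag{4}$$

For $b=1$, these are Riemann sums for $\int_0^1\varphi(t)\,dt$ and $\int_1^\infty\varphi(1/u)u^{-2}du$. For $b>1$, boundedly many terms are nonzero, and each converges when $k-\ell$ is fixed.

Take $\varphi(t)=(\delta-t^{-1/2})_+^2$. Exchanging sums and using the second limit gives

$$\sum_{k\le K}\frac{n_k}{N_k}s_k\le\sum_{\ell\le K}\frac{M_\ell}{N_\ell}\big(H(\delta)+\varepsilon_\ell\big),$$

where $\varepsilon_\ell\to0$ does not depend on the schedule. We have $M_\ell/N_\ell\le c$, and summation by parts gives $\sum_{\ell\le K}M_\ell/N_\ell\le c\sum_{\ell\le K}n_\ell/N_\ell$. The last sum diverges, because $\prod_{k=2}^K(1-n_k/N_k)=N_1/N_K\to0$. Dividing by it proves the claim. ∎

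### S.2 Proofs of Theorems 4.2 and 5.1(i)

Let $\mathcal F_j$ be generated by the whole data stream and all simulation randomness before step $j$. To cover both theorems, suppose the $j$th gradient estimate is

$$G_j=\nabla f(y_j,\theta_{\ell(j)})+\zeta_j+\xi_j .$$

Here $\zeta_j$ is $\mathcal F_j$-measurable with $\|\zeta_j\|\le\zeta/\sqrt{N_{\ell(j)}}$. Given $\mathcal F_j$, $\xi_j$ has mean zero and second moment at most $\nu^2$, and $G_j$ has bounded fourth moment. With $\rho=c\sigma^2/\nu^2$, we show that

$$\limsup_k\ \sup\sqrt{Q_k}\le\frac{\sqrt{D^2+H/\rho}}{A}+\frac\zeta\sigma\,\frac DA . \tag{5}$$

All constants below are uniform over the class.

Summation by parts shows that replacing $n_\ell$ by $(\lfloor cN_\ell\rfloor-\lfloor cN_{\ell-1}\rfloor)/c$ changes the first sum in (4) by $O(1/N_k)$. The weights in period $k$ therefore satisfy

$$\bar w:=\max_jw_j=O(N_k^{-1}),\qquad\sum_jw_j\sqrt{\frac{N_k}{N_{\ell(j)}}}\to\frac DA,\qquad N_k\sum_jw_j^2\to\frac H{cA^2}. \tag{6}$$

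In particular, $\sum_jw_jj^{-s}=O(N_k^{-s})$ for $0<s<1$.

*Step 1: moments of the iterates.* Put $e_j=y_j-x^*$ and $\psi_j(x)=\nabla f(x,\theta_{\ell(j)})-\nabla f(x,\theta^*)$. Since $j\le cN_{\ell(j)}$, we have $\|\psi_j(y_j)+\zeta_j\|_4\le Cj^{-1/2}$. Projection is nonexpansive, so

$$\|e_{j+1}\|^4\le\|e_j\|^4-4\gamma_j\|e_j\|^2\langle e_j,G_j\rangle+8\gamma_j^2\|e_j\|^2\|G_j\|^2+3\gamma_j^4\|G_j\|^4 .$$

Take expectations, and use $\langle e_j,\nabla f(y_j,\theta^*)\rangle\ge\mu\|e_j\|^2$, Young's inequality, and $j^{-2}\le C\gamma_j^2$. This gives

$$\mathbb E\|e_{j+1}\|^4\le(1-2\mu\gamma_j)\mathbb E\|e_j\|^4+C\gamma_j^3 .$$

For large $j$, both $2\mu\gamma_j\le1$ and $\gamma_j^2-\gamma_{j+1}^2\le\mu\gamma_j^3$ hold. Since $\mathcal X$ is bounded, induction yields $\mathbb E\|e_j\|^4\le C\gamma_j^2$.

*Step 2: the weighted gradient sum is negligible.* Write $G_j=(e_j-e_{j+1})/\gamma_j+z_j$, where $z_j$ is due to projection. We have $\|z_j\|\le\|G_j\|$, and $z_j=0$ unless $\|e_j\|+\gamma_j\|G_j\|>1/\Lambda$. Hence

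$$\|z_j\|^2\le\|G_j\|^2\big(16\Lambda^4\|e_j\|^4+4\Lambda^2\gamma_j^2\|G_j\|^2\big),$$

so $\|z_j\|_2\le C\gamma_j$.

Let $J=\lfloor cN_k\rfloor$, $u_j=w_j/\gamma_j$, and $u_0=0$. The sequence $u_j$ is nondecreasing, and

$$\sum_{j\le J}u_j(e_j-e_{j+1})=\sum_{j\le J}(u_j-u_{j-1})e_j-u_Je_{J+1}.$$

Where $u_j>0$, Step 1 gives $\|e_j\|_2\le C\sqrt{\bar w/u_j}$. Also $\sum_{u_j>0}(u_j-u_{j-1})/\sqrt{u_j}\le2\sqrt{u_J}$. The displayed sum thus has $L^2$ norm at most $C\bar w/\sqrt{\gamma_J}$. It follows that $\|\sum_jw_jG_j\|_2=O(N_k^{-5/8})$.

*Step 3: linearization.* Expanding $\nabla f(\cdot,\theta^*)$ about $x^*$ gives

$$\Big\|\nabla f(x_k,\theta^*)-\sum_jw_j\nabla f(y_j,\theta^*)\Big\|\le\Lambda\sum_jw_j\|e_j\|^2 .$$

The right side has $L^2$ norm $O(N_k^{-3/4})$.

Next, $\psi_j$ is bounded by $L\|\theta_{\ell(j)}-\theta^*\|$ and has a $2\Lambda$-Lipschitz Jacobian. A Taylor expansion over a distance $t=j^{-1/4}/\Lambda$ gives

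$$\|\nabla\psi_j(x^*)\|\le2L\|\theta_{\ell(j)}-\theta^*\|/t+\Lambda t,$$

which has $L^4$ norm $O(j^{-1/4})$. Since $\|\psi_j(y_j)-\psi_j(x^*)\|\le\|\nabla\psi_j(x^*)\|\|e_j\|+\Lambda\|e_j\|^2$, this difference has $L^2$ norm $O(j^{-5/8})$.

*Step 4: conclusion.* Steps 2 and 3 show that, in $L^2$,

$$\nabla f(x_k,\theta^*)=-\sum_jw_j\big(\psi_j(x^*)+\xi_j+\zeta_j\big)+O(N_k^{-5/8}).$$

Each $\psi_j(x^*)$ depends only on the data, so it is orthogonal to every $\xi_i$. By Minkowski's inequality,

$$\mathbb E\Big\|\sum_jw_j(\psi_j(x^*)+\xi_j)\Big\|^2\le\sigma^2\Big(\sum_jw_jN_{\ell(j)}^{-1/2}\Big)^2+\nu^2\sum_jw_j^2 .$$

Strong convexity gives $2\mu R_k\le\mathbb E\|\nabla f(x_k,\theta^*)\|^2$. Together with (6), this proves (5).

Theorem 4.2 follows by taking $\zeta=0$ and using (3).

For Theorem 5.1(i), the SP calls lie in $\mathcal X^+$ because $\lambda_k\sqrt d\le1/\Lambda$. Taylor's theorem bounds the bias by $\Lambda d^2\lambda_k^2/6$, so we may take $\zeta=\epsilon\sigma/4$. The noise in each $\bar F^\pm$ has fourth moment at most $3\Lambda\lambda_k^4$. The conditional $L^4$ norm of $G_j$ is therefore at most $\nu_1=d\Lambda+\sqrt d(3\Lambda)^{1/4}$.

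Use Definition 4.1 with $\nu_1$ in place of $\nu$ and with $\rho=\rho_{\epsilon/4}$. By (3) and (5), the level is at most $(1+\epsilon/4)^3\le1+\epsilon$. The number of calls is at most $2\lceil\lambda_k^{-2}\rceil cN_k=O(\rho_{\epsilon/4}\,\epsilon^{-1}N_k^{3/2})$. Lemma 3.2 completes the proof. ∎

### S.3 Proof of Theorem 4.4

*Step 1: the problems.* Use the Gaussian input model, with $d$ and $m$ to be chosen, and let $\delta=\delta_\rho$. By Lemma 4.3, there are periods $k_1<k_2<\cdots$ such that

$$N_{k_1}\ge\delta^2,\qquad N_{k_{i+1}}/N_{k_i}\to\infty,\qquad s_{k_i}\le cH(\delta)+o(1).$$

Put $h_i=\delta\sqrt{U/N_{k_i}}$ and $\phi_i(r)=(h_i-\max\{r,h_{i+1}\})_+$. For vectors $v_i$ in the unit ball of $\mathbb R^d$, define

$$f(x,\theta)=\frac\mu2\|x\|^2-L\sum_{i\ge1}\phi_i(\|\theta-\theta^*\|)\langle v_i,x\rangle .$$

The $\phi_i$ vary on disjoint intervals, so $\sum_i|\phi_i(r)-\phi_i(r')|\le|r-r'|$. This gives Assumption 2. The optimum $x^*=(L/\mu)\sum_i(h_i-h_{i+1})v_i$ has norm at most $\sigma/\mu$. Hence the problem lies in $\mathcal P_{\rm grad}$.

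*Step 2: a prior and an identity.* Let $\pi_n$ be the density on the unit ball of $\mathbb R^n$ proportional to $(1-\|u\|^2)^s$, where $s=2+\sqrt n$. Under it, $\|u\|^2$ is Beta$(n/2,s+1)$. Therefore

$$J_n:=\mathbb E\|\nabla\log\pi_n\|^2=\frac{sn(n+2s)}{s-1},\qquad J_n/n^2\to1 .$$

Draw $\theta^*\sim\pi_m$ and $v_i\sim\pi_d$, all independently.

Let $u$ be either $\theta^*$ or one of the $v_i$. Let $W$ consist of the other parameters, the algorithm's random seed, and the data and outputs through a given period. Given the other parameters and the seed, the joint density of $u$, the data, and the outputs is the prior density times Gaussian factors.

For fixed $W$, the query points are fixed. The density is then Lipschitz in $u$ and vanishes on the boundary of the ball. Let $S$ be the gradient of its logarithm in $u$. Integration by parts gives

$$\mathbb E[\operatorname{div}_u\Phi]=-\mathbb E\langle\Phi,S\rangle \tag{7}$$

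for every bounded $\Phi(u,W)$ that is uniformly Lipschitz in $u$.

*Step 3: calls cannot approach $\theta^*$.* Let $\vartheta$ be the parameter used by any one call in period $\ell$. Put $t=\|\vartheta-\theta^*\|\sqrt{N_\ell/U}$ and $g=(1-t)_+$. We claim that

$$\|g\|_2\le\kappa_\ell:=\kappa+\frac{\sqrt{J_mU/N_\ell}}m,\qquad\kappa=\frac2{\sqrt m}+\frac{\sqrt{d\rho}}m . \tag{8}$$

For $u=\theta^*$ and the history through period $\ell$,

$$S=\nabla\log\pi_m(\theta^*)+\frac mU\sum_{i\le N_\ell}(Z_i-\theta^*)+\frac d{\nu^2}\sum_{j\le B_\ell}T_j^\top\xi_j .$$

Here $\xi_j$ is the noise in call $j$, and $T_j$ is the Jacobian of that call's mean with respect to $\theta^*$. This Jacobian exists almost surely, has rank at most one and norm at most $L$, and is determined by the parameters and the past.

The last term therefore has mean square at most $dB_\ell L^2/\nu^2\le d\rho N_\ell/U$. The norm of the middle term is $\sqrt{mN_\ell/U}\,\chi_m$, where $\chi_m$ is a chi variable with $m$ degrees of freedom. Also,

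$$\|(\chi_m/\sqrt m-1)_+\|_2\le\tfrac12\|\chi_m^2/m-1\|_2\le m^{-1/2}.$$

Thus $Y=\|S\|\sqrt{U/N_\ell}/m$ satisfies $\|(Y-1)_+\|_2\le\kappa_\ell-m^{-1/2}$.

Apply (7) to $\Phi=g\cdot(\theta^*-\vartheta)$, whose divergence is at least $mg-1$. We obtain $\mathbb Eg\le1/m+\mathbb E[gtY]$, and so

$$\mathbb Eg^2=\mathbb E[g(1-t)]\le1/m+\|g\|_2\,\|(Y-1)_+\|_2 .$$

Solving this quadratic inequality proves (8).

*Step 4: information about $v_i$.* For $h,r_0>0$ and $r\ge0$, checking the cases $h\le r_0$ and $h>r_0$ gives

$$(h-r)_+\le(h-r_0)_++h(1-r/r_0)_+ . \tag{9}$$

Let $r_j$ be the distance from $\theta^*$ of the parameter used in call $j$. Put

$$I_i=\frac{L^2}{\nu^2}\,\mathbb E\sum_{j\le B_{k_i}}\phi_i(r_j)^2 .$$

Use $\phi_i(r)\le(h_i-r)_+$, and apply (9) with $r_0=\sqrt{U/N_\ell}$ to calls in period $\ell$. Minkowski's inequality and (8) give

$$\sqrt{I_i}\le\frac\sigma\nu\sqrt{s_{k_i}}+\frac{Lh_i}\nu\Big(\sum_{\ell\le k_i}M_\ell\kappa_\ell^2\Big)^{1/2}\le\sqrt\rho\big(\sqrt{H(\delta)}+\delta\kappa\big)+o(1).$$

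For $u=v_i$ and the history through period $k_i$, we have $S=\nabla\log\pi_d(v_i)-(dL/\nu^2)\sum_j\phi_i(r_j)\xi_j$. Its terms are orthogonal, so $\mathbb E\|S\|^2=J_d+d^2I_i$.

Let $\hat v_i$ be the projection onto the unit ball of

$$\frac{(\mu/L)x_{k_i}-\sum_{i'\ne i}(h_{i'}-h_{i'+1})v_{i'}}{h_i-h_{i+1}} .$$

This is a function of $W$. Applying (7) to $\Phi=v_i-\hat v_i$ and then Cauchy–Schwarz gives

$$\mathbb E\|\hat v_i-v_i\|^2\ge(J_d/d^2+I_i)^{-1}.$$

*Step 5: one problem.* Let $E_i=\mathbb E[\|\hat v_i-v_i\|^2\mid\theta^*,v_1,v_2,\dots]$, so that $E_i\le4$. For each problem,

$$Q_{k_i}=\frac{\mu^2N_{k_i}}{\sigma^2}\mathbb E\|x_{k_i}-x^*\|^2\ge\delta^2(1-h_{i+1}/h_i)^2E_i .$$

The reverse Fatou lemma gives $\mathbb E\limsup_iE_i\ge\limsup_i\mathbb EE_i$. Some value of the parameters therefore satisfies

$$\limsup_kQ_k\ge\frac{\delta^2}{J_d/d^2+\rho\big(\sqrt{H(\delta)}+\delta\kappa\big)^2}.$$

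Choosing $d$ large and then $m$ large makes the right side at least $q(\rho)-\eta$. ∎

### S.4 Proofs of Theorems 4.5 and 5.1(ii) and Corollary 4.6

*A two-point bound.* Use the Gaussian input model. Fix $\delta>1$ and $0<\eta<1$, and draw $\theta^*\sim\mathcal N(0,\eta I/m)$. Then $\mathbb P(\theta^*\notin\Theta)\le\eta$.

For a target period $k$, let $h=\delta\sqrt{U/N_k}$. Suppose each call returns a scalar with mean $p_0(x)+\varsigma p(x,\theta)$. Here $\varsigma\in\{-1,0,1\}$, the function $p_0$ depends on neither $k$ nor $\theta^*$, and

$$p(x,\theta)^2\le C_0(h-\|\theta-\theta^*\|)_+^a,\qquad a\in\{2,3\}.$$

Suppose also that $B_\ell\le c'N_\ell^{a/2}$ for all $\ell$. We may pad the history through period $k$ with pure noise so that it has fixed length.

Given $\theta^*$, let $P_\varsigma$ be the density of that history. Let $\mathcal I=\nu^{-2}\sum_jp(x^j,\vartheta^j)^2$, summed over the calls $(x^j,\vartheta^j)$. Multiplying the Gaussian factors shows that $\sqrt{P_1P_{-1}}=P_0e^{-\mathcal I/2}$. For any estimator $T$, pointwise minimization, Cauchy–Schwarz, and Jensen's inequality give

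$$\frac12\sum_{\varsigma=\pm1}\mathbb E_\varsigma[(T-\varsigma)^2\mid\theta^*]\ge\int\frac{2P_1P_{-1}}{P_1+P_{-1}}\ge\Big(\int\sqrt{P_1P_{-1}}\Big)^2\ge e^{-\mathbb E_0[\mathcal I\mid\theta^*]}.$$

The last quantity is at most one. Average it over the prior, using Jensen's inequality again, and discard $\theta^*\notin\Theta$. This yields

$$\sup_{\theta^*\in\Theta,\ \varsigma=\pm1}\mathbb E(T-\varsigma)^2\ge e^{-\mathbb E_0\mathcal I}-\eta . \tag{10}$$

When $\varsigma=0$, the outputs carry no information about $\theta^*$. At any call in period $\ell$, its posterior is therefore Gaussian with covariance $(U/m)(N_\ell+U/\eta)^{-1}I$. Among balls of a given radius, a Gaussian law gives the most mass to the one centered at its mean [2]. So the variable $g$ of S.3 has conditional mean at most

$$\mathbb E\Big(1-\sqrt{\tfrac{N_\ell}{N_\ell+U/\eta}}\,\frac{\chi_m}{\sqrt m}\Big)_+\le\sqrt{2/m}+o(1)\qquad(\ell\to\infty).$$

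By (9), and because $u^a$ is $ah^{a-1}$-Lipschitz on $[0,h]$, we have $(h-r)_+^a\le(h-r_0)_+^a+ah^a(1-r/r_0)_+$. Put $\bar M_\ell=\mathbb E_0M_\ell$, which does not depend on the target period. Then

$$\mathbb E_0\mathcal I\le\frac{C_0U^{a/2}}{\nu^2}\Big[\sum_{\ell\le k}\bar M_\ell\big(\delta N_k^{-1/2}-N_\ell^{-1/2}\big)_+^a+a\delta^ac'\sqrt{2/m}+o(1)\Big]. \tag{11}$$

If $a=2$, Lemma 4.3 bounds the limit inferior of the sum by $c'H(\delta)$.

If $a=3$, bound one factor of the cube by $(\delta-1)N_\ell^{-1/2}$. Summation by parts gives $\sum_{\ell\le k}\bar M_\ell/\sqrt{N_\ell}\le\frac32c'N_k$. Lemma 4.3, applied to $\bar M_\ell/\sqrt{N_\ell}$, then bounds the limit inferior by $\frac32c'(\delta-1)H(\delta)$.

**Proof of Theorem 4.5.** Take $d=1$ and

$$f(x,\theta)=\mu x^2/2-\varsigma Lx(h-\|\theta-\theta^*\|)_+ .$$

This problem is admissible for large $k$. Here $a=2$, $C_0=L^2$, and $c'=c$. With $T=\mu x_k/(Lh)$, we have $Q_k=\delta^2\mathbb E(T-\varsigma)^2$. Apply (10) and (11) and take the limit superior in $k$. Then let $m\to\infty$ and $\eta\to0$. ∎

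**Proof of Corollary 4.6.** The first statement follows from Theorems 4.2 and 4.4. For the second, Theorem 4.5 gives

$$\rho\ge\frac{2\ln\delta-\ln(1+\epsilon)}{H(\delta)}.$$

If $b=1$, take $\delta=1+3\epsilon/4$. The numerator is asymptotic to $\epsilon/2$, and $H\le9\epsilon^3/32$. If $b>1$, take $\delta=1+\epsilon$, for which $H=(1-1/b)\epsilon^2$ when $\epsilon$ is small. Compare with Lemma 3.2. ∎

**Proof of Theorem 5.1(ii).** Define $\Psi(t,s)=s^{3/2}\arctan(t/\sqrt s)$ for $s>0$, and $\Psi(t,0)=0$. Then

$$\Psi^2\le\frac{\pi^2s^3}4,\quad\partial_t\Psi=\frac{s^2}{s+t^2},\quad0\le\partial_s\partial_t\Psi\le1,\quad|\partial_t^2\Psi|\le\sqrt s,\quad|\partial_t^3\Psi|\le2 .$$

With $x^{(1)}$ the first coordinate of $x$, take

$$f(x,\theta)=\frac{(1+\eta)\mu}2\|x\|^2-\varsigma\Psi\big(x^{(1)},L(h-\|\theta-\theta^*\|)_+\big).$$

For large $k$ we have $\sqrt{Lh}\le\eta\mu$, and the problem lies in $\mathcal P_{\rm val}(d)$.

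The first coordinate of $x^*$ is $\varsigma t_k$, where $(1+\eta)\mu t_k=(Lh)^2/(Lh+t_k^2)$. Thus $t_k\sim Lh/((1+\eta)\mu)$. With $T=x_k^{(1)}/t_k$, strong convexity gives

$$Q_k\ge(1-o(1))\,\delta^2(1+\eta)^{-2}\,\mathbb E(T-\varsigma)^2 .$$

Apply (10) and (11) with $a=3$ and $C_0=\pi^2L^3/4$, and take limits as before. We obtain

$$1+\epsilon\ge\delta^2\exp\Big(-\frac{3\pi^2\sigma^3}{8\nu^2}\,c'(\delta-1)H(\delta)\Big).$$

Set $\delta=1+\epsilon$ and use $\ln(1+\epsilon)\ge\epsilon/2$. Then $c'\ge4\nu^2/(3\pi^2\sigma^3H(1+\epsilon))$. Finally, $H(1+\epsilon)\le\epsilon^{\alpha}$ in both regimes. ∎

### S.5 Proof of Theorem 6.1

The upper bound follows from Theorem 4.2, because $\sum_kn_k/N_k$ diverges. For the lower bound, fix $K$, $\delta=\delta_{4\rho}$, and $0<\beta<1$.

*Step 1: the input model.* The parameter consists of $p$ blocks $\theta^{(i)}\in\mathbb R^{m'}$. Let $w=\sqrt{U/p}$, and let $\Theta$ be the product of the centered balls of radius $w$. Draw the blocks of $\theta^*$ independently and uniformly from the sphere of radius $w$.

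Each observation shows block $i$ exactly with probability $i/p$ and shows zero otherwise, independently across blocks. The estimator uses each seen block and sets the unseen blocks to zero. Thus $V_k=\|\theta_k-\theta^*\|^2$ is $w^2$ times the number of unseen blocks. We have

$$\mathbb EV_k=\frac Up\sum_{i\le p}\Big(1-\frac ip\Big)^{N_k}\le\frac U{N_k+1},\qquad\operatorname{Var}V_k\le w^2\,\mathbb EV_k\le\frac{(U/p)^2}{e^{N_k/p}-1}\le\frac{2U^2}{N_k^2}.$$

Assumption 3 follows. Moreover, $V_k\to U/(N_k+1)$ in probability as $p\to\infty$.

*Step 2: the objective.* Draw $v_1,\dots,v_p$ independently from $\mathcal N(0,\beta^2I/d)$. Set

$$f(x,\theta)=\frac\mu2\|x\|^2-L\sum_{i\le p}a_i(\theta)\langle v_i,x\rangle,\qquad a_i(\theta)=\big(\beta w-\|\theta^{(i)}-\theta^{*(i)}\|\big)_+ .$$

Let $x^\circ=(L\beta w/\mu)\sum_iv_i$. The map $\theta\mapsto(a_i(\theta))_i$ is $1$-Lipschitz. So if the matrix $(v_1,\dots,v_p)$ has norm at most one, the problem is admissible and $x^*=x^\circ$. For fixed $p$, this event has probability tending to one as $d\to\infty$, because the Gram matrix tends to $\beta^2I$.

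*Step 3: unseen blocks contribute nothing.* Consider a modified run, with the same randomness, whose simulator replaces $a_i$ by zero while block $i$ is unseen. Given the pattern of observed blocks, any call made during that time is independent of $\theta^{*(i)}$.

For fixed $y$, the event $\|y-\theta^{*(i)}\|<\beta w$ requires $y\ne0$ and $\langle\theta^{*(i)},y/\|y\|\rangle^2>(1-\beta^2)w^2$. By Markov's inequality, it has probability at most $1/(m'(1-\beta^2))$. The two runs therefore agree through period $K$, except with probability at most $pcN_K/(m'(1-\beta^2))$.

*Step 4: Bayes risk of the modified run.* Let $a^j\in[0,\beta w]^p$ be the coefficient vector of call $j$. Condition on $\theta^*$, the whole data stream, the seed, and the outputs through period $k\le K$. The $d$ rows of $(v_1,\dots,v_p)$ are then independent Gaussian vectors with precision $d\,\Gamma$, where

$$\Gamma=\beta^{-2}I+\frac{L^2}{\nu^2}\sum_{j\le B_k}a^j(a^j)^\top .$$

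The conditional total variance of $\sum_iv_i$ is $\mathbf 1^\top\Gamma^{-1}\mathbf 1$. For every $u\neq0$, this is at least $(u^\top\mathbf 1)^2/(u^\top\Gamma u)$.

Put $z=\delta^2/(N_k+\delta^2)$. Let $u$ be the indicator of the $\lfloor zp\rfloor$ blocks that are seen last, with ties broken by index. A call in period $\ell$ has $u^\top a^j\le\beta wp\,(z-V_\ell/U)_+$. Consequently,

$$\frac{\mu^2}{\sigma^2}\mathbb E\|x_k-x^\circ\|^2\ge\mathbb E\,\frac{\beta^4(\lfloor zp\rfloor/p)^2}{z+(\sigma^2/\nu^2)\sum_{\ell\le k}M_\ell(z-V_\ell/U)_+^2}. \tag{12}$$

We have $z\le\delta^2/N_k$. Since $t\mapsto t/(1+t)$ is increasing and $1$-Lipschitz on $[0,\infty)$,

$$\Big(z-\frac1{N_\ell+1}\Big)_+\le\Big(\frac{\delta^2}{N_k}-\frac1{N_\ell}\Big)_+\le\frac{2\delta}{\sqrt{N_k}}\big(\delta N_k^{-1/2}-N_\ell^{-1/2}\big)_+ .$$

Up to an error that vanishes as $p\to\infty$, $N_k$ times the right side of (12) is therefore at least

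$$\beta^4\Big(\frac{N_k}{N_k+\delta^2}\Big)^2\frac{\delta^2}{1+4\sigma^2s_k/\nu^2}. \tag{13}$$

The error is uniform over the finitely many schedules $(M_1,\dots,M_K)$ allowed by (1).

*Step 5: conclusion.* Choose $p$, then $d$, then $m'$ large. The second moment of $\|x_k-x^\circ\|^2$ is bounded independently of $d$ and $m'$. Discarding the exceptional events of Steps 2 and 3 thus changes the expected losses by an arbitrarily small amount.

Hence $\sup_{\mathcal P_{\rm grad}}\operatorname{Avg}_K(Q)$ is at least the minimum, over allowed schedules, of $\operatorname{Avg}_K$ applied to (13). By Jensen's inequality and the uniform bound in Lemma 4.3, this minimum is at least

$$\frac{\beta^4\delta^2}{1+4\rho H(\delta)}-o(1)=\beta^4q(4\rho)-o(1)\qquad(K\to\infty).$$

Letting $\beta\uparrow1$ completes the proof. ∎
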